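# MULTIDIMENSIONAL SCALING OF SPHERES, WITH AND WITHOUT RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

Suppose objects are drawn uniformly from a sphere in $R^p$, and their dissimilarities are conditionally independent and increase stochastically with distance. For $p\geqslant3$ the global minimizers of stress in $R^p$ converge to the true configuration, up to similarity, whatever the distortion and the noise. This holds for nonmetric scaling, and for metric scaling if the variance is finite. No other compactly supported distribution has this property, in any dimension. The uniform distribution on a circle acquires it when the configuration is restricted to lie on a circle.

## 1. Introduction

Multidimensional scaling (MDS) is used in the hope that a least squares map will show the structure that generated the dissimilarities. There is no obvious reason why it should. Dissimilarities are usually both distorted and noisy. Metric MDS ignores the distortion. Nonmetric MDS can undo a distortion of error-free data, but it regresses the distances on the noisy measurements, and this introduces a bias of its own.

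De Leeuw and Heiser [14] proposed to bring prior knowledge into the analysis by restricting the configuration, for instance by requiring colours to lie on a circle. They expected that restrictions would probably change nothing where a spatial structure is known to exist. Their theorems are about the algorithm, and leave open what the restricted and unrestricted minimizers estimate.

We study this question when the objects are sampled from a distribution on $R^p$, the scaling is done in $R^p$, and the dissimilarities are conditionally independent and stochastically increasing in the true distances. Nothing else is assumed about them, except a finite variance in the metric case. They may be ratings, or single yes-or-no answers. There are three main results.

1. If $p\geqslant3$ and the objects are uniform on a sphere, then metric and nonmetric MDS are consistent under every such model, even if all but $n\log^2n$ randomly chosen dissimilarities are missing. A spherical restriction is asymptotically redundant.
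2. Among distributions with compact support these are the only ones for which unrestricted MDS is consistent under every such model.
3. If $p=2$ and the objects are uniform on a circle, then unrestricted MDS can be made inconsistent by an arbitrarily small amount of noise. MDS restricted to circles, with free centre and radius, is consistent under every such model.

The first result rests on an exact solution of a nonconvex problem. Let $s,t$ be independent and uniform on the unit sphere in $R^p$, $p\geqslant3$, and let $g$ be nonnegative, bounded, nondecreasing and not constant on $(0,2)$. We prove that the only minimizers of

$$E\big(g(|s-t|)-|x(s)-x(t)|\big)^2$$

over all maps $x$ into $R^p$ are similarities. On spheres, therefore, metric MDS undoes every monotone distortion without estimating it. For complete bounded data, with a continuous mean whose slope is bounded away from zero, we also show that its mean squared error is of order at most $1/n$. All results concern global minima, or configurations that fit nearly as well as the true one.

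## 2. Related work

To compare our results with earlier ones we first fix the model. The points $z_1,\dots,z_n$, the rows of $Z$, are independent with a distribution $\mu$ on $R^p$ that is not a point mass. Given $Z$, the dissimilarities $\delta_{ij}\geqslant0$, $i<j$, are independent, and $\delta_{ij}$ has distribution $P_r$ with $r=|z_i-z_j|$. The model is *monotone* if $P_r(H)$ is nondecreasing in $r$ for every upper half-line $H$, and $\delta_{12}$ is not independent of $|z_1-z_2|$.

The weights $w_{ij}$ are independent of each other and of everything else. They equal one with probability $q=q_n$ and zero otherwise, where $nq/\log n\to\infty$. We write $\langle a\rangle=\sum w_{ij}a_{ij}/\sum w_{ij}$, and $d(X)$ for the distances between the rows of an $n\times p$ matrix $X$.

*Nonmetric MDS* minimizes $\langle(f(\delta)-d(X))^2\rangle$ over $X$ and over nondecreasing $f\geqslant0$ with $\langle f(\delta)^2\rangle=1$. Ties remain tied. In *metric MDS* $f$ is proportional to the identity, and we assume $E\delta_{12}^2<\infty$. In both cases minimizing over $f$ and the scale of $X$ leaves $1-\lambda^2(X)$, the square of Kruskal's stress [21], where

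$$\lambda(X)=\max_f\ \langle f(\delta)d(X)\rangle\big/\langle d^2(X)\rangle^{1/2}.$$

A configuration is *standardized* if $\sum x_i=0$ and $\sum|x_i|^2=n$. A sequence of configurations is *consistent* if, after standardizing both $X$ and $Z$,

$$\min_O\ n^{-1}\sum|x_i-Oz_i|^2\to0$$

in probability. Here and below $O$ is an orthogonal matrix.

Algorithms for spherical restrictions are given by Cox and Cox [11] and De Leeuw and Mair [15]. The robustness of metric MDS to monotone distortion was observed in simulations by Weeks and Bentler [28]. That error-free ordinal data determine a configuration in the limit was proved by Kleindessner and Von Luxburg [20] and Arias-Castro [4], and for spheres by Coda and Arias-Castro [10]. Arias-Castro and Vishwanath [5] bound the effect of small errors on stress minimizers. These results do not give consistency when the noise persists. Spectral methods on circles and spheres can be analyzed by harmonic expansion [1, 3], so it is known that the positions can be estimated. Our question is whether stress does so.

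Limits of stress problems are studied by Trosset and Priebe [27] and by Murray and Pickarski [25], whose randomized configurations we use. The closest exact result is that of Mattner [23] and of Buja, Logan, Reeds and Shepp [9]. For *constant* dissimilarities the optimal distribution of points fills a disk if $p=2$, and is uniform on a sphere if $p\geqslant3$. Damrich and Kobak [12] add a perturbation bound in the plane. With constant data it does not matter which object goes where. With informative data we must solve for the distribution and the assignment together. For some powers $g(r)=r^\alpha$ this can be done by combining Hölder's inequality with results on interaction energies [17], but that argument does not cover general $g$. In work on Gromov–Wasserstein distances between spheres [6] the distribution of the image is prescribed.

The usual certificate for a global minimum shows that the solution is also optimal in full dimension [13]. It cannot work here. For $g(r)=\sqrt r$ the data fit perfectly in Hilbert space, although not in $R^p$. We use instead the representation of distances by cuts, as in Alexander and Stolarsky [2], and the extremal property of caps, which Feige and Schechtman [16] applied to maximum cuts.

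## 3. Population model

Let $p\geqslant2$ and let $s$ be uniform on the unit sphere $S$ of $R^p$. A *population configuration* is a square integrable random vector $x$, jointly distributed with $s$. It need not be a function of $s$. Let $(t,y)$ be an independent copy of $(s,x)$, and put $D=|s-t|$ and $d=|x-y|$. By symmetry $D$ is independent of $(s,x)$, and also of $(t,y)$.

A *link* is a nondecreasing function $g\geqslant0$ on $(0,2)$ with $0<Eg(D)<\infty$. In the notation of [14] we define

$$\rho_g(x)=E\,g(D)d,\qquad \eta^2(x)=E\,d^2,$$

and we put $R=R_g=\frac12E\,g(D)D$. Thus $\rho_g(s)=2R$ and $\eta^2(s)=2$. If $Eg^2(D)<\infty$ the loss is

$$\sigma(x)=E(g(D)-d)^2=Eg^2(D)-2\rho_g(x)+\eta^2(x).$$

The inequality we are after is

$$\rho_g(x)\leqslant\sqrt2\,R\,\eta(x).\tag{1}$$

It implies $\sigma(x)\geqslant Eg^2(D)-2R^2=\sigma(Rs)$.

We need three classical facts. First, if $e$ is a uniform unit vector in $R^m$ and $c_m=E|e_1|$, then

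$$c_m|x-y|=E_e|(x-y)\cdot e|=E_e\int\big|1\{x\cdot e>\tau\}-1\{y\cdot e>\tau\}\big|\,d\tau.\tag{2}$$

Second, if $K\geqslant0$ is bounded and nonincreasing, then $E\,K(D)1_A(s)1_B(t)$ does not decrease when $A$ and $B$ are replaced by concentric caps of the same measures (Baernstein and Taylor [7]).

Third, for $|\tau|<1$ consider the operator $T_\tau m(s)=E[1\{s\cdot t>\tau\}m(t)\mid s]$. By the formulas of Funk–Hecke and Rodrigues [19], it multiplies spherical harmonics of degree $k\geqslant1$ by

$$\gamma_k(\tau)=\gamma_1(\tau)Q_{k-1}(\tau),\qquad\gamma_1(\tau)>0.\tag{3}$$

Here $Q_j$ is the Gegenbauer polynomial of degree $j$ and index $p/2$ with $Q_j(1)=1$. It satisfies $|Q_j(\tau)|<1$ for $j\geqslant1$.

**Theorem 1.** *Let $x$ and $x^*$ be population configurations in $R^m$ with the same distribution. Suppose that each event $\{x^*\cdot e>\tau\}$ has, up to a null set, the form $\{s\in C\}$ with $C$ a cap. Then $\rho_g(x)\leqslant\rho_g(x^*)$ for every link.*

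**Proof.** By monotone convergence we may assume $g\leqslant L$. By (2) it is enough to compare the contributions of one half-space. Put $\chi(s)=P(x\cdot e>\tau\mid s)$ and $a=E\chi(s)$. The contribution for $x$ is twice

$$E\,g(D)\chi(s)(1-\chi(t))=aEg(D)-La^2+E(L-g(D))\chi(s)\chi(t).$$

The last term is linear in each of its two factors $\chi$. On the functions with values in $[0,1]$ and mean $a$, such a functional is maximized by an indicator. We can therefore replace the two factors in turn by indicators of sets of measure $a$, and then replace both sets by one cap, without decreasing the term. The result is the contribution for $x^*$. ∎

The next theorem will settle all cases of equality. It does not require $g$ to be strictly increasing.

**Theorem 2.** *If $x$ is uniform on $S$, the link is not constant, and $\rho_g(x)=\rho_g(s)$, then $x=Os$ almost surely for some $O$.*

**Proof.** The variables $d$ and $D$ have the same continuous distribution. For each $r$,

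$$E\,1\{D>r\}(d-r)\leqslant E(d-r)_+=E\,1\{D>r\}(D-r),$$

with equality only if $\{D>r\}=\{d>r\}$ almost surely. Since $g(D)=g(0+)+\int_{(0,2)}1\{D>r\}\,dg(r)$ almost surely, equality must hold for some $0<r<2$. With $\tau=1-r^2/2$ we obtain $1\{s\cdot t>\tau\}=1\{x\cdot y>\tau\}$ almost surely.

Multiply by $y$ and take expectations given $(s,x)$. This gives $T_\tau m(s)=\gamma_1(\tau)x$, where $m(t)=E[y\mid t]$. Now $Em=0$ and $E|m|^2\leqslant1$, while $E|T_\tau m|^2=\gamma_1^2(\tau)$. By (3) $m$ contains only harmonics of degree one. Thus $m$ is linear and $x=m(s)$. Because $|x|=1$, the linear map is orthogonal. ∎

## 4. Unrestricted scaling

If all objects are arranged on a line in the order of their first coordinates, the force on an object at $u$ is

$$\varphi(u)=E[g(D)\operatorname{sign}(s_1-t_1)\mid s_1=u],\qquad|u|<1.$$

We put $\varphi(u)=\operatorname{sign}(u)Eg(D)$ for $|u|\geqslant1$. The dimension enters our argument only through the shape of this function.

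**Theorem 3.** *Suppose that $p\geqslant3$, or that $p=2$ and $g(r)/r$ is nondecreasing. Then $\varphi$ is odd, continuous, nondecreasing, strictly increasing near zero, and concave on $[0,\infty)$.*

**Proof.** Put $a=D/2$ and $b=\sqrt{1-a^2}$. Then $t=(1-2a^2)s+2abv$, with $v$ a uniform unit vector orthogonal to $s$. Given $s_1=u$ we have

$$s_1-t_1=2a\big(ua-b\sqrt{1-u^2}\,V\big),$$

where $V$ is independent of $a$ and is distributed as a coordinate of a uniform unit vector in $R^{p-1}$. Define $U$ and $W$ by

$$U/\sqrt{1-U^2}=bV/a,\qquad a=W\sqrt{1-U^2}.$$

Then $\varphi(u)=E\,g(2a)\operatorname{sign}(u-U)$ for all real $u$.

Let $p\geqslant3$. The density of $(a,V)$ is proportional to $a^{p-2}b^{p-3}(1-V^2)^{(p-4)/2}$. For fixed $a$,

$$\frac{\partial V}{\partial U}=\frac ab(1-U^2)^{-3/2},\qquad1-V^2=\frac{1-U^2-a^2}{b^2(1-U^2)}.$$

The powers of $b$ cancel, and the density of $(W,U)$ on $(0,1)\times(-1,1)$ is proportional to

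$$W^{p-1}(1-W^2)^{(p-4)/2}\,(1-U^2)^{(p-3)/2}.$$

Thus $W$ and $U$ are independent. If $p=2$, then $V=\pm1$, $W=1$, and $U=\pm b$ has density proportional to $(1-U^2)^{-1/2}$. In both cases $\varphi$ is odd and absolutely continuous, and for a constant $C_p>0$ and almost all $|u|<1$,

$$\varphi'(u)=C_p(1-u^2)^{(p-3)/2}\,E\,g\big(2W\sqrt{1-u^2}\big).$$

This is nonnegative, and positive near zero. Under either hypothesis it is nonincreasing in $|u|$. Finally $\varphi'=0$ for $|u|>1$. ∎

**Theorem 4.** *Under the hypotheses of Theorem 3, inequality (1) holds for all population configurations in $R^p$. If equality holds and $\eta(x)>0$, then $x$ is uniform on a sphere. If moreover the link is not constant, then $x$ is the image of $s$ under a similarity.*

**Proof.** We may assume $Ex=0$ and $E|x|^2=1$, and must show $\rho_g(x)\leqslant\rho_g(s)$. For a unit vector $e$ let $h_e$ be the nondecreasing function for which $h_e(s_1)$ has the distribution of $x\cdot e$. Theorem 1, with $m=1$, gives

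$$\rho_g(x\cdot e)\leqslant E\,g(D)\big(h_e(s_1)-h_e(t_1)\big)\operatorname{sign}(s_1-t_1)=2E\,h_e(s_1)\varphi(s_1).$$

The function $\Phi(u)=\int_0^u\varphi$ is even and convex, so that

$$h\varphi(u)\leqslant u\varphi(u)+\Phi(h)-\Phi(u).\tag{4}$$

Since $2E\,s_1\varphi(s_1)=\rho_g(s_1)=c_p\rho_g(s)$, we find

$$\rho_g(x\cdot e)\leqslant c_p\rho_g(s)+2E\Phi(x\cdot e)-2E\Phi(s_1).$$

Average over $e$, and put $F(v)=E\Phi(\sqrt v\,s_1)$. By (2),

$$c_p\big(\rho_g(x)-\rho_g(s)\big)\leqslant2\big(EF(|x|^2)-F(1)\big).\tag{5}$$

By Theorem 3 the ratio $\varphi(u)/u$ is nonincreasing for $u>0$. Hence

$$F'(v)=E\,|s_1|\varphi(\sqrt v\,|s_1|)\big/(2\sqrt v)$$

is nonincreasing, and $F$ is concave. By Jensen's inequality the right side of (5) is at most zero. This proves (1).

Now suppose that equality holds. If $v>1$, then $\varphi(\sqrt v\,u)/\sqrt v\leqslant\varphi(1)/\sqrt v<\varphi(u)$ for $u$ close to one, and so $F'(v)<F'(1)$. Equality in Jensen's inequality therefore requires $|x|\leqslant1$, and thus $|x|=1$, almost surely.

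For almost every $e$ there must also be equality in (4), with $h=h_e(u)$, for almost every $u$. Let $\varphi$ be strictly increasing on $(-u_0,u_0)$. Then $h_e(u)=u$ on this interval, and so $P(x\cdot e>\tau)=P(s_1>\tau)$ for $|\tau|<u_0$. Multiply by a harmonic $Y_k(e)$ of degree $k\geqslant1$ and average over $e$. This gives $\gamma_k(\tau)EY_k(x)=0$. By (3) $\gamma_k$ does not vanish on an interval. Hence all $EY_k(x)$ are zero, and $x$ is uniform on $S$. The last assertion follows from Theorem 2. ∎

For $p\geqslant3$ and a nonconstant square integrable link, the minimizers of $\sigma$ are consequently the configurations $ROs$ and their translates.

The extra hypothesis for $p=2$ cannot be dropped. In the next theorem $s$ may have any distribution, and $p=1$ is allowed. The argument is related to the dimension bounds for interaction energies in [8].

**Theorem 5.** *Suppose $g(D)$ lies between two positive constants and $x$ minimizes $\sigma$ in $R^p$. Then $P(d=0)=0$ and $(p-1)E[g(D)/d]\leqslant p$. If $p\geqslant2$, the distribution of $x$ gives mass zero to every rectifiable curve.*

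**Proof.** Replace $x$ by $x+\varepsilon\xi$, with $\xi$ an independent standard normal vector. Then $\eta^2$ increases by $2p\varepsilon^2$, and $\rho_g$ increases by $E\,g(D)N_\varepsilon(x-y)$, where

$$N_\varepsilon(w)=E|w+\sqrt2\,\varepsilon\xi|-|w|\geqslant0.$$

By minimality $E\,g(D)N_\varepsilon(x-y)\leqslant p\varepsilon^2$. As $\varepsilon\to0$, the ratio $N_\varepsilon(w)/\varepsilon^2$ tends to $(p-1)/|w|$ if $w\neq0$, and to infinity if $w=0$. Fatou's lemma gives the first two assertions.

Suppose a curve of length $L$ has mass $m>0$. Dividing it into $k$ disjoint sets of diameter at most $L/k$ shows that $P(d\leqslant L/k)\geqslant m^2/k$. Summing over $k$ gives $E[1/d]=\infty$, which is impossible if $p\geqslant2$. ∎

In particular the circle is never optimal for a bounded link with $g(0+)>0$. If we perturb $x=Rs$ only radially, to $Rs(1\pm\varepsilon)$ with a random sign, the same argument gives the necessary condition $E[g(D)/D]\leqslant\frac34E\,g(D)D$ in the plane. For $g(r)=r^\alpha$ we have $ED^{\alpha+1}/ED^{\alpha-1}=4\alpha/(\alpha+1)$. So the circle is not optimal if $\alpha<\frac12$, and by Theorem 4 it is optimal if $\alpha\geqslant1$. We have not settled the range in between.

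## 5. Circular restrictions

We now require the points to lie on a circle. Its centre need not be the centroid, and its radius is free, so lines must be included as limits. Fourier series have long been used for mean chord lengths (Lükő [22]). Here they become useful after halving the angles, which makes $\rho_g$ a bilinear form.

**Theorem 6.** *Let $p=2$, and let $x$ lie almost surely on a circle or a line. Then (1) holds for every link. If equality holds, $\eta(x)>0$, and the link is not constant, then $x$ is the image of $s$ under a similarity.*

**Proof.** Write $s=e^{i\theta}$ with $0\leqslant\theta<2\pi$. After a similarity, either $x=e^{i\psi}$ with $0\leqslant\psi<2\pi$, or $x=\psi$ is real. Let $\psi^*(\theta)$ be nondecreasing with the distribution of $\psi$, and let $x^*$ be the corresponding configuration. The objects that $x^*$ sends into a given half-plane form an arc. By Theorem 1, $\rho_g(x)\leqslant\rho_g(x^*)$, and clearly $\eta(x)=\eta(x^*)$.

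In the two cases define

$$u(\theta)=\sqrt2\big(\cos\tfrac12\psi^*(\theta),\ \sin\tfrac12\psi^*(\theta)\big)\qquad\text{and}\qquad u(\theta)=(1,\psi^*(\theta)),$$

and extend $u$ by $u(\theta+2\pi)=-u(\theta)$. For $0<\alpha<2\pi$, the distance between the images of $e^{i\theta}$ and $e^{i(\theta+\alpha)}$ is $\det(u(\theta),u(\theta+\alpha))$. A rotation of $u$ does not change this determinant, so we can choose axes in which the components $u_1,u_2$ are orthogonal in $L^2(d\theta/2\pi)$. Then

$$\eta^2(x^*)=2\|u_1\|^2\|u_2\|^2,\qquad\rho_g(x^*)=(u_1,Au_2)-(u_2,Au_1),$$

where

$$Av(\theta)=\frac1{2\pi}\int_0^{2\pi}G(\alpha)v(\theta+\alpha)\,d\alpha,\qquad G(\alpha)=g(2\sin\tfrac12\alpha).$$

The functions $e^{ik\theta/2}$ with $k$ odd are an orthonormal basis of the antiperiodic functions. They are eigenfunctions of $A$ with eigenvalues $ia_k$, where

$$a_k=\frac1{2\pi}\int_0^{2\pi}G(\alpha)\sin\tfrac12k\alpha\,d\alpha,\qquad a_1=R.$$

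Now $G$ is a mixture of indicators of intervals $(\pi-2\beta,\pi+2\beta)$ with $0<\beta\leqslant\pi/2$. For such an indicator $a_1>0$ and $|a_k|=2|\sin k\beta|/(\pi|k|)$, which is less than $a_1$ if $|k|\geqslant3$. Hence $|a_k|<R$ for $|k|\geqslant3$, for every link. Thus $A$ has norm $R$, and

$$\rho_g(x^*)\leqslant2R\|u_1\|\|u_2\|=\sqrt2\,R\,\eta(x).$$

Equality requires $u$ to be a linear image of $(\cos\frac12\theta,\sin\frac12\theta)$. For a line this is impossible, because in the original axes one component is constant. For a circle $|u|^2=2$, so the linear map is a multiple of an orthogonal one. Then $x^*$, and therefore $x$, is uniform on $S$, and Theorem 2 applies. ∎

## 6. Metric and nonmetric scaling of samples

We return to the model of Section 2. Because Theorems 4 and 6 hold for all links at once, we do not need to know which transformation the monotone regression selects. We only have to exclude degenerate solutions.

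**Theorem 7.** *Let $\mu$ be uniform on $S$, let the model be monotone, and let $\lambda$ be the metric or the nonmetric fit. Let $X_n$ be configurations in $R^p$ with $\lambda(X_n)\geqslant\lambda(Z)-o_P(1)$. Suppose that $p\geqslant3$, or that $p=2$ and each $X_n$ lies on a circle or a line. Then $X_n$ is consistent.*

Since $Z$ itself lies on a sphere, this covers the minimizers of both the restricted and, for $p\geqslant3$, the unrestricted problem.

**Proof.** Given the data, there is a pair $(s,I)$, with $s$ uniform on $S$ and $I$ uniform on $\{1,\dots,n\}$, such that $|s-z_I|\leqslant\omega_n$, where $\omega_n\to0$ in probability [18]. Let $(t,J)$ be an independent copy. With each standardized $X$ we associate the population configuration $x=x_I$. From $d\leqslant|x|+|y|$ we get, whenever $E|x|^2\leqslant1$,

$$|\rho_g(x)-\rho_h(x)|\leqslant2E|g(D)-h(D)|.\tag{6}$$

*Uniform approximation.* Let $\bar P$ be the distribution of $\delta_{12}$, and put $g_f(r)=\int f\,dP_r$. We claim that

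$$\langle d^2(X)\rangle-2,\qquad\langle f(\delta)d(X)\rangle-\rho_{g_f}(x),\qquad\frac1{nq}\sum_{j\neq i}w_{ij}f(\delta_{ij})-\int f\,d\bar P\tag{7}$$

tend to zero in probability, uniformly over standardized $X$, over $i$, and over nondecreasing $f$ with values in $[0,1]$.

By the matrix Chernoff inequality [26], all eigenvalues of the Laplacian of $(w_{ij})$ on centered vectors are $nq(1+o_P(1))$. This takes care of the first expression.

For the other two, start with $f=1_H$ for a fixed upper half-line $H$. Given $Z$, sum $w_{ij}f(\delta_{ij})-qg_f(|z_i-z_j|)$ over the pairs separated by a set of $k\leqslant n/2$ objects. By Bernstein's inequality, for $0<\varepsilon<1$ the sum exceeds $\varepsilon qk(n-k)$ in absolute value with probability at most $2\exp(-c\varepsilon^2qkn)$. There are at most $n^k$ such sets, so with probability tending to one this happens for no set. Then (2) gives, for all $X$,

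$$\Big|\sum\big(w_{ij}f(\delta_{ij})-qg_f(|z_i-z_j|)\big)d_{ij}(X)\Big|\leqslant\varepsilon q\sum d_{ij}(X).$$

So $\langle f(\delta)d(X)\rangle$ is uniformly close to $E\,g_f(|z_I-z_J|)d$. Because $g_f$ is bounded and almost everywhere continuous, $g_f(|z_I-z_J|)-g_f(D)\to0$ in mean square. This deals with the second expression. In the third, the terms are independent Bernoulli variables given $z_i$, with mean $q\bar P(H)$, and Chernoff's bound applies.

For every $\varepsilon$ there is a finite family of half-lines such that each $H$ lies between two of them that differ by at most $\varepsilon$ in $\bar P$-measure. Monotonicity in $H$ and (6) then give uniformity in $H$. Finally $f=\int_0^11\{f>c\}\,dc$, and the claim follows.

*A lower bound for the nonmetric fit.* For some $H$ the function $P_r(H)$ is not constant on $(0,2)$, so $1_H(\delta_{12})$ is positively correlated with $|z_1-z_2|$. Take $f$ proportional to $1+\kappa1_H$ with $\kappa>0$ small. This shows that there is a $\beta>0$ such that, with probability tending to one,

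$$\sqrt2\,\lambda(Z)\geqslant ED+\beta.\tag{8}$$

*Truncation.* Suppose the theorem is false. Then there is a sequence of realizations along which the error of $X_n$ stays away from zero, while $\omega_n$, the absolute values of (7), and $\lambda(Z)-\lambda(X_n)$ are at most $\varepsilon_n\to0$. We can also assume (8) in the nonmetric case, and $\langle\delta^2\rangle\to E\delta_{12}^2$ in the metric case.

Standardize $X_n$, let $x_n$ be the associated population configuration, and let $f_n$ attain $\lambda(X_n)$. Put $L_n=\varepsilon_n^{-1/4}$, $\tilde f_n=\min(f_n,L_n)$, and $g_n=g_{\tilde f_n}$. The half-line $H_n=\{f_n>L_n\}$ has $\langle1_{H_n}\rangle\leqslant L_n^{-2}$. By the third expression in (7), all row averages of $1_{H_n}$ tend to zero uniformly. By Cauchy–Schwarz,

$$\langle(f_n-\tilde f_n)d(X_n)\rangle^2\leqslant\big\langle1_{H_n}(\delta_{ij})(2|x_i|^2+2|x_j|^2)\big\rangle\to0.$$

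Now apply (7) to $\tilde f_n/L_n$ and to its square. We find

$$Eg_n^2(D)\leqslant\int\tilde f_n^2\,d\bar P\leqslant1+o(1),$$

$$\sqrt2\,\lambda(X_n)=\rho_{g_n}(x_n)+o(1),\qquad\sqrt2\,\lambda(Z)\geqslant\rho_{g_n}(s)-o(1).$$

The last step uses that the configuration associated with the standardized $Z$ tends to $s$ in mean square.

*Passage to the limit.* By Helly's theorem and the bound on $Eg_n^2$, a subsequence of $g_n$ converges in $L^1$ to a nondecreasing $g\geqslant0$ with $Eg^2(D)\leqslant1$. Along a further subsequence $(s,x_n)$ converges in distribution to some $(s,x)$ with $Ex=0$ and $E|x|^2\leqslant1$.

If $p=2$, each $x_n$ satisfies an equation $a|x|^2+b\cdot x+c=0$ with $(a,b,c)$ of unit length. So does $x$, which therefore lies on a circle or a line. Thus (1) is available for $x$ in all cases.

Using (6), approximation of $g$ by bounded continuous functions, and uniform integrability of $|x_n|$, we obtain

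$$\rho_g(x)=\lim\sqrt2\,\lambda(X_n)\geqslant\rho_g(s).\tag{9}$$

The function $g$ is not constant. In the metric case it is proportional to the mean of $P_r$, and stochastically ordered distributions with the same finite mean coincide. In the nonmetric case a constant $g\leqslant1$ would give $\rho_g(x)\leqslant ED$ by (1), contradicting (8) and (9).

It now follows from (1) and (9) that $E|x|^2=1$ and that (1) is an equality. By Theorem 4 or 6, $x=Os$. Hence $E|x_n-Os|^2=2-2E\,x_n\cdot Os\to0$. Since $|s-z_I|\to0$, the error of $X_n$ tends to zero along the subsequence, a contradiction. ∎

The assumption of a uniform distribution may look special. The next theorem shows that it is forced.

**Theorem 8.** *Let $p\geqslant1$, let $\mu$ have compact support, and let the data be complete. Consider the global minimizers of unrestricted metric MDS, or those of unrestricted nonmetric MDS.*

*(a) If they are consistent under every monotone model with binary dissimilarities, then $p\geqslant3$ and $\mu$ is uniform on a sphere of dimension $p-1$.*

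*(b) Let $p\geqslant2$ and let $\mu$ give positive mass to a rectifiable curve. They are inconsistent under every monotone model with finitely many values in which the largest value has positive probability under $P_0$.*

**Proof.** Use the population model with $s$ replaced by a vector $z$ with distribution $\mu$, which we take to be centered. Suppose $\delta$ has finitely many values, and put $\Lambda(x)=\max_f\rho_{g_f}(x)/\eta(x)$, the maximum being over admissible $f$ with $\int f^2d\bar P=1$.

Given any population configuration $x$, draw the rows of $X$ from the conditional distributions of $x$ given $z=z_i$, independently of each other and of the dissimilarities. By the law of large numbers $\lambda(X)\to\Lambda(x)$. If the minimizers $X_n$ are consistent, then $\lambda(X_n)\to\Lambda(z)$, and so $\Lambda(x)\leqslant\Lambda(z)$. Let $f$ attain $\Lambda(z)$, and put $g=g_f$. Then $z$ maximizes $\rho_g/\eta$, and a multiple of $z$ minimizes $\sigma$.

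In case (b) we have $g\geqslant g(0)>0$, and this contradicts Theorem 5.

For (a) take $\delta\in\{0,1\}$ with $P_r(\delta=1)=\frac12+\varepsilon r^3$, for small $\varepsilon>0$. A constant $f$ does not attain $\Lambda(z)$, by the argument for (8). For both methods $g$ is therefore proportional to $1+\varepsilon'r^3$ with $0<\varepsilon'\leqslant2\varepsilon$. Letting $\varepsilon\to0$ shows that $z$ also maximizes $\rho_1/\eta$. If $p\geqslant3$, Theorem 4 for the constant link shows that $\mu$ is uniform on a sphere.

If $p\leqslant2$, Theorem 5 shows that $\mu$ has no atoms. Let $z'$ be an independent copy of $z$. Stationarity says that $E[g(D)(z-z')/D\mid z]$ is a fixed multiple of $z$. This holds for $g=1$ and for $g=1+\varepsilon'r^3$, and hence for $g=r^3$. With $\Sigma$ the covariance matrix of $\mu$, it reads

$$|z|^2z+(\operatorname{tr}\Sigma)z+2\Sigma z-E|z'|^2z'=cz.$$

So $\mu$ is concentrated on the zeros of a cubic polynomial. For $p=1$ this is a finite set, and for $p=2$ it is a countable union of points and rectifiable curves. Both contradict Theorem 5. ∎

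Part (b) applies, for example, to ratings of points on a circle in which an arbitrarily small fraction of the answers is given at random. By Theorem 7 the circular restriction removes the inconsistency if the points are uniform.

## 7. Rate of convergence

If the link has a slope bounded away from zero, Theorem 4 can be made quantitative. We write $\|\cdot\|$ for the root mean square.

**Theorem 9.** *Let $p\geqslant3$, and let $g$ be a bounded link such that $g(r)-\kappa r$ is nondecreasing for some $\kappa>0$. There is a $c>0$, depending only on $p$, such that for all centered $x$ in $R^p$*

$$\sigma(x)-\sigma(Rs)\geqslant\frac\kappa RE(d-RD)^2\geqslant\frac{c\kappa}R\min_O\|x-ROs\|^2.$$

**Proof.** Put $h(r)=g(r)-\kappa r$. It is a link or zero, and $R_h=R-\kappa$. By (1), $2\rho_h(x)\leqslant(R_h/R)(\eta^2(x)+2R^2)$. Substituting this in

$$\sigma(x)-\sigma(Rs)=\eta^2(x)+2R^2-2\rho_h(x)-2\kappa E\,Dd$$

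gives the first inequality.

For the second, let $R=1$, $e^2=E[(d-D)^2\mid s,x]$ and $\varepsilon=\|e\|$. Since $\|x\|\leqslant1+\varepsilon$, we may assume $\varepsilon$ to be small. With $M=E\,ty^{\mathsf T}$ and $m=\frac12E|y|^2t$,

$$\tfrac12E[(D^2-d^2)t\mid s,x]=Mx-s/p-m.$$

If $|x|\leqslant4$, the left side has length at most $Ce$ by Cauchy–Schwarz. If $|x|>4$, then $e\geqslant|x|-2$, and the right side has length at most $Ce$. Taking expectations gives $|m|\leqslant C\varepsilon$, and so $\|s-pMx\|\leqslant C\varepsilon$.

Since $s$ has covariance matrix $I/p$ and $\|x\|\leqslant2$, the matrix $pM$ has a bounded inverse $N$, and $\|x-Ns\|\leqslant C\varepsilon$. It follows that $|N(s-t)|-D$ has root mean square at most $C\varepsilon$. The same is then true, with another constant, of the quadratic form $|Nv|^2-|v|^2$ on $S$. Hence $N$ is within $C\varepsilon$ of an orthogonal matrix. ∎

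**Theorem 10.** *Let $p\geqslant3$, let $\mu$ be uniform on $S$, and let the data be complete and bounded. Suppose the mean $g(r)$ of $P_r$ is continuous on $[0,2]$, and $g(r)-\kappa r$ is nondecreasing for some $\kappa>0$. If $X$ minimizes $\sum(\delta_{ij}-d_{ij}(X))^2$ in $R^p$, then*

$$\min_{O,b}\ n^{-1}\sum|x_i-ROz_i-b|^2=O_P(1/n).$$

**Proof.** Rescale so that $R=1$, and move $X$ rigidly so that it is as close as possible to $Z$. Put $v_i=x_i-z_i$ and $\nu^2=n^{-1}\sum|v_i|^2$. Then $\sum v_i=0$. Write $z_{ij}$ and $v_{ij}$ for differences, $g_{ij}=g(|z_{ij}|)$, and let $\langle\cdot\rangle$ now stand for $n^{-2}\sum_{i\neq j}$. Define

$$\Psi(w,h)=|w+h|-|w|-\frac{w\cdot h}{|w|},\qquad0\leqslant\Psi(w,h)\leqslant\min\Big(2|h|,\frac{|h|^2}{2|w|}\Big).$$

Because $X$ fits at least as well as $Z$, we have $A_1+A_2\leqslant A_3$, where

$$A_1=\big\langle|v_{ij}|^2-2g_{ij}\Psi(z_{ij},v_{ij})\big\rangle,\qquad A_2=2\big\langle(1-g_{ij}/|z_{ij}|)\,z_{ij}\cdot v_{ij}\big\rangle,$$

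$$A_3=2\big\langle(\delta_{ij}-g_{ij})(|z_{ij}+v_{ij}|-|z_{ij}|)\big\rangle.$$

By symmetry $E[(1-g(D)/D)(s-t)\mid s]=(1-R)s=0$. The row averages of the bounded vectors $(1-g_{ij}/|z_{ij}|)z_{ij}$ therefore have mean square $O(1/n)$, and $|A_2|\leqslant\nu\,O_P(n^{-1/2})$.

For $A_1$ use the pair $(s,I)$ of Theorem 7, and put $x=s+v_I$. The linear term vanishes in the population, so

$$\sigma(x)-\sigma(s)=E\big[|v_{IJ}|^2-2g(D)\Psi(s-t,v_{IJ})\big].\tag{10}$$

For each $O$ the alignment of $X$ gives

$$\nu\leqslant\|z_I+v_I-Oz_I\|\leqslant\|x-Os\|+\omega_n\sqrt p\,\big(\|x-Os\|+\nu\big).$$

So $\|x-Os\|\geqslant\nu/3$ with probability tending to one, and by Theorem 9 the quantity (10) is at least $c\nu^2$, with $c>0$ depending on $p$ and $g$.

We compare (10) with $A_1$. Fix a small $r_0>0$. The gradient of $\Psi$ in $w$ has length at most $C|h|^2/|w|^2$, by Taylor's formula if $|h|\leqslant|w|/2$ and trivially otherwise. As $g$ is continuous, pairs with $|z_{ij}|\geqslant r_0$ contribute $o_P(1)\nu^2$ to the difference. For the other pairs we use $\Psi\geqslant0$ in (10), and in $A_1$ we use

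$$\Psi(z_{ij},v_{ij})\leqslant2|v_{ij}|\,1\{|z_{ij}|<n^{-1/4}\}+|v_{ij}|^2\frac{1\{|z_{ij}|<r_0\}}{2\max(|z_{ij}|,n^{-1/4})}.$$

Since $p\geqslant3$ we have $P(D<r)\leqslant Cr^2$. The row averages of the first indicator thus have mean square $O(1/n)$. By Hoeffding's inequality the row averages of the last fraction are uniformly at most $Cr_0+o_P(1)$. Choosing $r_0$ small, we conclude that with probability tending to one

$$\tfrac12c\nu^2\leqslant\nu\,O_P(n^{-1/2})+A_3.\tag{11}$$

For $A_3$ we use Maurer's inequality [24]. If the functions $F_k$ are 1-Lipschitz on $R^p$, the $\epsilon_k$ are independent random signs, and the $\xi_k$ are independent vectors of independent random signs, then

$$E\sup\sum\epsilon_kF_k(h_k)\leqslant\sqrt2\,E\sup\sum\xi_k\cdot h_k,$$

both suprema being over the same set of sequences $(h_k)$. Condition on $Z$, symmetrize the bounded centered variables $\delta_{ij}-g_{ij}$, and apply this inequality and Cauchy–Schwarz. We find

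$$E\sup_{\nu\leqslant a}A_3\leqslant Cn^{-2}E\sup_{\nu\leqslant a}\sum_{i<j}\xi_{ij}\cdot(v_i-v_j)\leqslant C'a\,n^{-1/2}.$$

By Markov's inequality, the probability that $A_3\geqslant c\nu^2/4$ for some $v$ with $2^{k-1}<\nu\sqrt n\leqslant2^k$ is at most $C2^{-k}$. Summing over large $k$ and using (11) gives $\nu=O_P(n^{-1/2})$. ∎

Each point enters $n-1$ dissimilarities, so this is the usual parametric order. Metric MDS attains it without a restriction and without an estimate of the link.
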